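# Calibration, Trust, and Higher-Order Probability: Two Weakenings of Miller's Principle with No Recursive Axiomatization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Miller's principle says that the probability of $\varphi$, given that the probability of $\varphi$ lies in an interval $I$, lies in $I$. We study it in the propositional logic of nested linear weight formulas, with one agent and countably additive probabilities. Assumed for all formulas, it makes the agent almost surely certain of her own probabilities, and the resulting logic is decidable. We show that two standard weakenings have no recursive axiomatization. One is *calibration*, which assumes the principle only for propositional $\varphi$. The other is *Total Trust*, a one-sided form of the principle for bets. In both cases validity over countable structures is $\Pi^1_1$-complete, already for formulas of nesting depth two. The lower bound also holds over arbitrary measurable structures, and validity over finite structures is not recursively enumerable. For calibration, eleven primitive propositions suffice, while allowing $\varphi$ to have depth one restores decidability. For Total Trust, the lower bound holds even if the agent's probabilities come from conditioning one prior on nested S4 knowledge.

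## 1 Introduction

Halpern [Hal89] showed that certainty, that is, probability 1, obeys the familiar modal logics of knowledge and belief. He then turned to *Miller's principle* [Mil66], the best-known constraint linking first-order and second-order probabilities. He observed that adding it to the usual axioms of probability does not completely axiomatize the structures in which the agent is certain of her own probabilities, because the axioms have nonstandard models. Those structures are nevertheless simple, and Samet [Sam97] showed that they are essentially unavoidable: an agent who satisfies the principle in full is certain that she is certain of her own probabilities.

Higher-order probabilities were introduced to describe agents who lack such certainty. What, then, is the logic of an agent who takes her probabilities as a guide to the truth, but is unsure what they are? There are two standard ways to describe such an agent.

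The first applies Miller's principle only to facts, that is, to propositional formulas. The agent then regards her probabilities as *calibrated* (cf. [Daw82]): a fact that is given probability 0.7 is true 70 percent of the time. These are exactly the instances of the principle that can be written in a language of second-order probabilities.

The second keeps all formulas but makes the principle one-sided. *Total Trust*, due to Dorst, Levinstein, Salow, Husic, and Fitelson [DLS+21], says that a bet has nonnegative expected value, given that the agent's expectation for it is nonnegative. On finite frames it is equivalent to the principle that the agent expects to do at least as well by following her probabilities as by committing to a fixed act [DLS+21].

We show that neither logic has a recursive axiomatization. For each, validity over countable structures is $\Pi^1_1$-complete, and validity over finite structures is not recursively enumerable (r.e.). The hard formulas involve one agent and have nesting depth two. Thus the incompleteness that Halpern noticed becomes irreparable under either weakening. For calibration the boundary is sharp: if the principle is also assumed for formulas of depth one, then all its instances follow and the logic is decidable.

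Without these principles, the language that we use is decidable and has a complete axiomatization [FHM90, FH94]. Comparable lower bounds were known for logics with first-order quantifiers [AbH94] and, by a recent result of Chodil and Kučera [CK24], for the temporal logic PCTL. We use neither quantifiers, nor temporal operators, nor products of probabilities. Earlier work on the two principles has mainly characterized the structures that satisfy them. Gaifman [Gai86] showed that deferring to an expert one event at a time is weaker than deferring to her entire probability function. Gallow [Gal23] showed that, on finite spaces where *all* events are covered, the difference is confined to examples like Gaifman's. Our first theorem shows how different matters are when only factual events are covered. Geanakoplos [Gea89], Dorst [Dor20], and [DLS+21] characterize finite structures satisfying forms of trust. We know of no earlier undecidability result for either logic.

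Several of our tools have precedents. Checking a counter by a side computation is a device of [LMSS92]. Encoding counters as extreme points of a convex set is used in [Mon19, CK24]. The cancellation in Lemma 4.2 is the switching construction of discrete tomography [Lor49], and inequality (5) below is a form of the maximum principle of potential theory.

Section 2 presents the logic and treats the full principle. Section 3 describes the machines that we simulate. Sections 4 and 5 treat calibration and Total Trust. Section 6 gives some extensions, and Section 7 concludes.

## 2 Reasoning about probability

We use the language $\mathcal L^P$ of [Hal89]. It is obtained from primitive propositions by closing under Boolean connectives and *weight formulas* $c_1w(\varphi_1)+\dots+c_kw(\varphi_k)\ge b$. We allow rational coefficients, since denominators can be cleared. $Cert(\varphi)$ abbreviates $w(\varphi)=1$. The *depth* of a formula is the depth of nesting of $w$ in it.

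A *structure* consists of a measurable space $S$ of states, a measurable set of states for each primitive proposition, and a countably additive probability $PR(s)$ on $S$ for each $s\in S$, depending measurably on $s$. Weight formulas are evaluated at $s$ using $PR(s)$. We identify a formula with the set of states where it is true, and write $E_s$ for expectation under $PR(s)$. In a *countable* or *finite* structure we take all sets to be measurable; these are the generalized probability structures of [Hal89]. A formula is *valid* in a structure if it is true at every state.

For an interval $I=[\alpha,\beta]\subseteq[0,1]$ with rational endpoints, Miller's principle is

$$\alpha\, w(w(\varphi)\in I)\ \le\ w(\varphi\wedge w(\varphi)\in I)\ \le\ \beta\, w(w(\varphi)\in I).\tag{M}$$

Let $\mathcal N^{cal}$ be the class of structures in which (M) is valid for all $I$ and all propositional $\varphi$.

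A *bet* is a function $f=\sum_i c_i1_{\varphi_i}$ with rational $c_i$, where $1_\varphi$ is the indicator of $\varphi$. Total Trust says that $E_s[f\cdot 1_{\{t:\,E_tf\ge0\}}]\ge0$, that is,

$$\sum_i c_i\,w\Big(\varphi_i\wedge \sum_j c_jw(\varphi_j)\ge0\Big)\ \ge\ 0.\tag{TT}$$

For $f=1_\varphi-\alpha$, this is (M) with $I=[\alpha,1]$. Let $\mathcal N^{tt}$ be the class of structures in which every instance of (TT) is valid.

We first record what happens under the full principle. The collapse is essentially Samet's [Sam97]. We give the argument to show how few instances it needs.

**Proposition 2.1:** *If (M) is valid in a structure for all $I$ and all $\varphi$ of depth at most one, then all instances of (M) and (TT) are valid in it. Satisfiability with respect to such structures is decidable.*

**Proof:** Fix finitely many primitive propositions, and let $\Omega$ be the set of truth assignments to them. Let $\omega(t)$ be the assignment at state $t$, and let $x(t)$ be the distribution of $\omega$ under $PR(t)$.

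By countable additivity, (M) extends to half-open intervals. Summing it over finer and finer partitions of $[0,1]$ gives

$$E_sf=\int E_tf\ dPR(s)(t)\tag{1}$$

when $f$ is the indicator of a formula of depth at most one. By a monotone class argument, (1) holds for every bounded Borel function $f$ of $(\omega,x)$. In particular, $E_tx=x(t)$ for all $t$. Taking $f=|x|^2$ shows that the variance $E_t|x|^2-|x(t)|^2$ has integral zero under every $PR(s)$. Hence the set $G$ of states $t$ such that $x=x(t)$ holds $PR(t)$-almost surely has probability 1 under every $PR(s)$.

The *cell* of a distribution $x$ is the structure with state set $\Omega$ and probability $x$ at every state. By induction on $\chi$, a formula $\chi$ holds at $t\in G$ iff it holds at $\omega(t)$ in the cell of $x(t)$. This is a Borel condition on $(\omega,x)$, so (1) holds for all formulas. Thus $PR(s)$ agrees on formulas with a mixture of cells. Both (M) and (TT) hold in each cell and are preserved by such mixtures.

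Suppose $\psi$ has $n$ subformulas and holds at $s$. The vector of their probabilities at $s$ lies in the convex hull of the corresponding vectors for cells. By Carathéodory's theorem, $\psi$ holds in a structure consisting of $n+1$ cells and one further state whose probability is a mixture of theirs. Every such structure validates (M), and the existence of one satisfying $\psi$ can be expressed in the decidable first-order theory of the reals. ∎

The further state in this proof need not be certain of its own probabilities. So the uniformity asserted in Theorem 7.1 of [Hal89] holds only almost surely. We do not use that theorem.

## 3 Counter machines

A *machine* is a finite directed graph with node set $Q\subseteq\mathbb N$ and an initial node $q_0$. Each node $q$ has an increment $\delta_q\in\{-1,0,1\}^2$ and a set $Z_q\subseteq\{1,2\}$ of counters that it tests for zero. Some nodes are *marked*. Some nodes, which have no successors, are *final*.

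A *run* is a finite or infinite sequence of pairs $(q_i,n_i)\in Q\times\mathbb N^2$, starting with $(q_0,(0,0))$, such that

- $n_i(j)=0$ for $j\in Z_{q_i}$;
- $q_{i+1}$ is a successor of $q_i$, and $n_{i+1}=n_i+\delta_{q_i}$.

It is *successful* if it ends at a final node or visits marked nodes infinitely often. For a successful run, let $f_i$ be the least $k\ge0$ such that $q_{i+k}$ is marked or final. If $q_i$ is neither, then $f_{i+1}=f_i-1$.

By adding a new initial node, we may assume that $q_0$ is marked and has no incoming edges. By inserting two unmarked nodes that do nothing into each edge, we may also assume:

(G) If $q'$ is a successor of $q$, then $q'\ne q$, and no successor of $q'$ is $q$ or a successor of $q$.

These are nondeterministic two-counter machines in a slightly different notation. The standard results on recurrence [AlH94] and halting [Min67] give the following.

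**Theorem 3.1:** *Whether a machine has a successful run is $\Sigma^1_1$-hard. For machines in which only $q_0$ is marked, so that successful runs are finite, it is $\Sigma^0_1$-hard.*

The matching upper bounds are routine. A countable structure, together with the truth values of all formulas at all states, can be coded by a set of integers. It is an arithmetical condition that such a code is correct and that a given recursive set of axioms is valid in it. So satisfiability in the countable members of $\mathcal N^{cal}$, or of $\mathcal N^{tt}$, is in $\Sigma^1_1$.

## 4 Calibration

**Theorem 4.1:** *From a machine $A$ we can compute a formula $\psi_A$ of depth two, over eleven fixed primitive propositions, such that:*

1. *If $\psi_A$ is satisfiable in $\mathcal N^{cal}$, then $A$ has a successful run.*
2. *If $A$ has a successful run, then $\psi_A$ is satisfiable in a countable structure in $\mathcal N^{cal}$, which is finite if the run is finite.*

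The idea is as follows. Suppose the agent gives positive probability to the event that $p$ is true and has probability exactly $r<1$. By calibration, she must also give positive probability to the event that $p$ is false and has probability exactly $r$. In this way one state passes a real number to another. The difficulty is that the model we build must also be calibrated on all Boolean combinations of the primitive propositions. We deal with this first.

### 4.1 From primitive propositions to all facts

Let $\Phi$ be a finite set of primitive propositions, and let $\Omega$ be the set of truth assignments to $\Phi$. We identify $p\in\Phi$ with a subset of $\Omega$.

A *report* is a pair $(x,\nu)$, where the *forecast* $x$ is a probability on $\Omega$ and $\nu$ is a finite measure on $\Omega$. Its *mass* is $\nu(\Omega)$ and its *error* is the signed measure $\nu-\nu(\Omega)x$. A *record* is a countable family of reports $(x_i,\nu_i)$ of finite positive total mass. It is *calibrated on* $E\subseteq\Omega$ if, for each real $r$, the errors on $E$ of the reports with $x_i(E)=r$ sum to zero.

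**Lemma 4.2:** *For each $\Phi$ and $\eta>0$ there is a rational $\varepsilon\in(0,1/8]$ with the following property. Suppose a record is calibrated on every $p\in\Phi$, and $x_i(\omega)\ge\eta$ for all $i$ and $\omega$. Then we can add reports to it, finitely many if it is finite, to obtain a record calibrated on every event. Moreover, for each added forecast $x$ there is an original forecast $x_i$ with $x(p)>x_i(p)+\varepsilon$ for all $p\in\Phi$.*

**Proof:** Let $\mathcal E$ consist of the events other than the primitive propositions and their complements. For each $E\in\mathcal E$ there is a signed measure $v_E$ with

$$v_E(\Omega)=v_E(E)=0,\qquad v_E(p)>0\ \text{ for all }p\in\Phi.$$

Otherwise, by Gordan's theorem of the alternative, some nonzero combination $\sum_pc_p1_p$ with $c_p\ge0$ would lie in the span of $1$ and $1_E$. If two coefficients are positive, this combination takes at least three values, which is impossible. If only $c_p$ is positive, then $E$ is $p$ or its complement, which is also impossible.

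Scale these measures so that $\sum_E\sum_\omega|v_E(\omega)|\le\eta/2$, and choose $\varepsilon$ smaller than every $v_E(p)$. Let $e_i$ be the error of the $i$th report. For each $i$ and each nonempty $\mathcal A\subseteq\mathcal E$, add the report

$$x_{i,\mathcal A}=x_i+\sum_{E\in\mathcal A}v_E,\qquad \nu_{i,\mathcal A}=\frac2\eta\,\nu_i(\Omega)\,x_{i,\mathcal A}+(-1)^{|\mathcal A|}e_i .$$

We have $x_{i,\mathcal A}(\omega)\ge\eta/2$ and $|e_i(\omega)|\le\nu_i(\Omega)$, so this is a report. Its mass is $2\nu_i(\Omega)/\eta$, so the total mass stays finite. Its error is $(-1)^{|\mathcal A|}e_i$, and $x_{i,\mathcal A}(p)>x_i(p)+\varepsilon$ for all $p$. Give the original reports the indices $(i,\emptyset)$.

For $E\in\mathcal E$, the reports $(i,\mathcal A)$ and $(i,\mathcal A\mathbin\triangle\{E\})$ have the same forecast for $E$ and opposite errors. So the new record is calibrated on $E$. For $p\in\Phi$, fix $\mathcal A$. The reports $(i,\mathcal A)$ have the original forecasts for $p$, shifted by a common amount, and the original errors, multiplied by a common sign. So the new record is calibrated on $p$, and hence on its complement. ∎

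### 4.2 The formula

Take $\Phi=\{m,m',c,a_1,\dots,a_4,b_1,\dots,b_4\}$ and $\eta=8^{-11}$, and fix $\varepsilon$ as in Lemma 4.2. For $p\in\Phi$, write

$$\langle p\rangle=\frac{w(p)-3/4}{\varepsilon},\qquad Out(p):\ p\wedge(0<\langle p\rangle\le1),\qquad In(p):\ \neg p\wedge(0<\langle p\rangle\le1).$$

A quadruple $k\in\mathbb N^4$ lists a node, the two counters, and a countdown to the next marked or final node. Let

$$code(k)=\sum_{j=1}^4 2^{-j}16^{-k_j}\in(0,1).$$

This map is injective, since the binary positions $4k_j+j$ lie in different residue classes modulo 4.

Let $At_q$ say that $\langle a_1\rangle=16^{-q}$ and that $\langle a_{j+1}\rangle=1$ for $j\in Z_q$. Let $Final$ be the disjunction of $At_q$ over final nodes $q$. Let $Step$ be the disjunction, over edges $q\to q'$, of

$$At_q\ \wedge\ \langle b_1\rangle=16^{-q'}\ \wedge\bigwedge_{j=1,2}\langle b_{j+1}\rangle=16^{-\delta_q(j)}\langle a_{j+1}\rangle,$$

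with the extra conjunct $\langle b_4\rangle=16\langle a_4\rangle$ when $q$ is unmarked. Let $Next$ be

$$Step\wedge\bigwedge_j Out(b_j)\wedge Out(m')\wedge\langle m'\rangle=\sum_j2^{-j}\langle b_j\rangle .$$

Let $\theta$ be the conjunction of the following formulas:

- **C1.** $In(m)\Rightarrow\bigwedge_jOut(a_j)\wedge\langle m\rangle=\sum_j2^{-j}\langle a_j\rangle\wedge(Final\vee Next)$.
- **C2.** $In(m')\Rightarrow Out(m)\wedge\langle m\rangle=\langle m'\rangle$.
- **C3.** $In(p)\Rightarrow Out(c)\wedge\langle c\rangle=\langle p\rangle$, for each $p$ among the $a_j$ and $b_j$.
- **C4.** $In(c)\Rightarrow\big(\langle c\rangle=1\vee(Out(a_1)\wedge\langle a_1\rangle=16\langle c\rangle)\big)$.

Finally, with $k^0=(q_0,0,0,0)$, let $\psi_A$ be

$$Cert(\theta)\ \wedge\ w\big(Out(m)\wedge\langle m\rangle=code(k^0)\big)>0 .$$

### 4.3 Proof of Theorem 4.1

**Part 1.** Suppose $\psi_A$ holds at a state $s$ of a structure in $\mathcal N^{cal}$. Probabilities below refer to $PR(s)$. For $p\in\Phi$ and a closed rational interval $J\subseteq(0,1]$, the right-hand inequality of (M), with $\beta\le7/8$, gives

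$$In(p)\wedge\langle p\rangle\in J\text{ is null}\quad\Longrightarrow\quad Out(p)\wedge\langle p\rangle\in J\text{ is null}.\tag{2}$$

By countable additivity, (2) also holds for open intervals.

Let $J_n=(16^{-n-1},16^{-n})$. By C4, the event $In(c)\wedge\langle c\rangle\in J_0$ is null. Suppose $In(c)\wedge\langle c\rangle\in J_n$ is null. Applying (2), C3, and (2) again shows that $Out(p)\wedge\langle p\rangle\in J_n$ is null for each $p$ among the $a_j$ and $b_j$. Then, by C4, $In(c)\wedge\langle c\rangle\in J_{n+1}$ is null. By induction, almost surely, whenever $Out(p)$ holds for such a $p$, the value $\langle p\rangle$ is $16^{-n}$ for some $n\in\mathbb N$.

Call $k$ *present* if $Out(m)\wedge\langle m\rangle=code(k)$ has positive probability. Thus $k^0$ is present. If $k$ is present, then by (2) the event $In(m)\wedge\langle m\rangle=code(k)$ has positive probability. By C1 and the injectivity of $code$, we have $\langle a_j\rangle=16^{-k_j}$ almost surely on this event.

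There are now two cases. Either $k$ passes the zero tests of a final node, or $Next$ holds almost surely on this event. In the second case, since $\mathbb N^4$ is countable, there is a $k'$ that follows $k$ according to $Step$ and for which $Out(m')\wedge\langle m'\rangle=code(k')$ has positive probability. By (2) and C2, $k'$ is present.

Starting from $k^0$ and iterating, we obtain a run that ends at a final node or is infinite. The fourth coordinate is a natural number that decreases at each unmarked node. So an infinite run obtained in this way visits marked nodes infinitely often.

**Part 2.** Given a successful run, put $k^i=(q_i,n_i(1),n_i(2),f_i)$. We build a tree of reports. Each report has some *outputs* $(p,y)$, and for each output it has one child with *input* $(p,y)$. The root has no input and the single output $(m,code(k^0))$. The other outputs are determined as follows.

- The report with input $(m,code(k^i))$ for step $i$ has the outputs $(a_j,16^{-k^i_j})$. Unless $q_i$ is final, it also has the outputs $(b_j,16^{-k^{i+1}_j})$ and $(m',code(k^{i+1}))$.
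- Input $(m',y)$ gives the output $(m,y)$, which begins the next step.
- Input $(a_j,y)$ or $(b_j,y)$ gives the output $(c,y)$.
- Input $(c,y)$ gives the output $(a_1,16y)$ if $y<1$, and no output if $y=1$.

The forecast of a report makes the primitive propositions independent. It gives $p$ probability $3/4+\varepsilon y$ if $(p,y)$ is an input or output, and probability $3/4$ otherwise. All its atoms are at least $\eta$.

The measure $\nu$ of a report is its mass times a product distribution. In this distribution the input proposition is false, the output propositions are true, and each other proposition has probability $3/4$. The root has mass 1. If a report of mass $\kappa$ has the output $(p,y)$, and $r=3/4+\varepsilon y$, the corresponding child has mass $\kappa(1-r)/r<\kappa/3$.

There are at most $8d+1$ reports at depth $d$, so the total mass is finite. The tree is finite if the run is finite.

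This record is calibrated on each $p\in\Phi$. A report forecasting $3/4$ for $p$ has no error on $p$. The other reports pair off as parent and child, with a common forecast $r$ and errors $\kappa(1-r)$ and $-\kappa(1-r)$ on $p$. Extend the record by Lemma 4.2.

Now form a structure with one cell for each report. Its states are the pairs $(i,\omega)$, with truth assignment $\omega$ and $PR(i,\omega)(i,\omega')=x_i(\omega')$. Add a state $s_0$ with $PR(s_0)(i,\omega)$ proportional to $\nu_i(\omega)$. Primitive propositions outside $\Phi$ are false everywhere.

Every instance of (M) holds in the cells. At $s_0$, (M) holds for propositional $\varphi$ by summing the calibration equations over $r\in I$. So the structure is in $\mathcal N^{cal}$.

If $i$ is an original report and $\nu_i(\omega)>0$, then $\theta$ holds at $(i,\omega)$ by construction. In the cell of an added report we have $\langle p\rangle>1$ for every $p\in\Phi$, so $\theta$ holds vacuously. The root report supplies the second conjunct of $\psi_A$. Hence $\psi_A$ holds at $s_0$. ∎

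Combining Theorems 3.1 and 4.1, we get the following.

**Corollary 4.3:** *Validity is $\Pi^1_1$-hard for $\mathcal N^{cal}$, $\Pi^1_1$-complete for its countable members, and not r.e. for its finite members. This holds even for formulas of depth two over eleven primitive propositions.*

## 5 Total Trust

The agent of Section 4 has rather peculiar beliefs. For Total Trust, hardness arises already in a familiar class of models.

A *tree structure* is given by a countable rooted tree, a finite nonempty set of states at each vertex, and a prior $\mu$ that is positive on every state. For a state $s$ at a vertex $\tau$, let $\mathcal K(s)$ be the set of states at $\tau$ or its descendants, and let $PR(s)=\mu(\,\cdot\mid\mathcal K(s))$. The relation $\mathcal K$ is reflexive and transitive, and it is the support relation of $PR$. So knowledge and certainty coincide and satisfy S4. Information structures of this kind are called *nested* in [Gea89]. For finite trees, the next lemma follows from the theorem on the value of information proved there.

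**Lemma 5.1:** *Every tree structure is in $\mathcal N^{tt}$.*

**Proof:** Let $f$ be a bounded function. Let $F(\tau)$ be the sum of $\mu(t)f(t)$ over the states at $\tau$ and its descendants, and let $F_0(\tau)$ be the sum over the states at $\tau$ alone. Then $F_0(\tau)=F(\tau)-\sum_{\tau'}F(\tau')$, where $\tau'$ ranges over the children of $\tau$. Hence

$$F_0(\tau)\,1_{\{F(\tau)\ge0\}}\ \ge\ F(\tau)^+-\sum_{\tau'}F(\tau')^+ .$$

Sum this over a vertex $\tau_0$ and its descendants within distance $d$. The right side telescopes, and its remainder tends to zero as $d\to\infty$ because $\mu$ is finite. In the limit, the left side is at least $F(\tau_0)^+\ge0$. This is (TT) at the states of $\tau_0$. ∎

**Theorem 5.2:** *From a machine $A$ we can compute a formula $\chi_A$ of depth two such that:*

1. *If $\chi_A$ is satisfiable in $\mathcal N^{tt}$, then $A$ has a successful run.*
2. *If $A$ has a successful run, then $\chi_A$ is satisfiable in a tree structure, which is finite if the run is finite.*

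Total Trust does not pass exact values from one state to another. What it does give, as we shall see, is that certain vectors of expectations are, in effect, mixtures of those at other states. We therefore encode the counters as extreme points, which cannot be mixed.

### 5.1 The formula

Write vectors in $\mathbb R^5$ as $v=(h,x_1,x_2,y_1,y_2)$. For $n\in\mathbb Z^2$, let $\bar n=(1,n(1),n(2),n(1)^2,n(2)^2)$. Let $T_n$ be the linear map that fixes $h$ and sends

$$x_j\mapsto x_j+n(j)h,\qquad y_j\mapsto y_j+2n(j)x_j+n(j)^2h .$$

Then $T_nT_{n'}=T_{n+n'}$, and $T_n$ takes $\overline{n'}$ to $\overline{n+n'}$. Let $e_1,e_2$ be the unit vectors of $\mathbb Z^2$.

We use a finite set of *sites*: the nodes $q\in Q$, a copy $\hat q$ of each node, and four more sites $c,d_1,d_2,o$. Each site has some *rules*. A rule takes a vector $(v,z,u)\in\mathbb R^5\times\mathbb R\times\mathbb R$ and *sends* vectors in $\mathbb R^5\times\mathbb R$ to other sites.

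| Site | Rules | What the rule sends |
|---|---|---|
| $q$, not final | one for each edge $q\to q'$ | $(v,0)$ to $\hat q$, and $(\frac12T_{\delta_q}v,\,z)$ to $q'$, with $u$ in place of $z$ if $q$ is marked |
| $q$, final | one | $(v,0)$ to $\hat q$ |
| $\hat q$ | one | $(v,0)$ to $c$ |
| $c$ | one for each $\sigma\in\{d_1,d_2,o\}$ | $(v,0)$ to $\sigma$ |
| $d_j$ | one | $(T_{-e_j}v,0)$ to $c$ |
| $o$ | one | nothing |

A *label* consists of a rule and one of the fourteen signed unit vectors $(v,z,u)$ of $\mathbb R^7$. We take one primitive proposition for each label. The site of a label is the site of its rule.

For each site $\sigma$, define a vector $D_\sigma$ of six bets by giving its value on each label. The value is $(v,z)$ if the label has site $\sigma$. It is the negative of the vector sent to $\sigma$ if the rule sends one there. Otherwise it is zero. The coordinates of $E_sD_\sigma$ are linear combinations of weights at $s$.

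Let $\theta$ be the formula of depth one that says the following about a state $s$.

- **T1.** Exactly one label is true. Call its site $\sigma$, and say that $s$ is *at* $\sigma$.
- **T2.** $E_sD_{\sigma'}=0$ for all $\sigma'\ne\sigma$.
- **T3.** The vector $R(s)=E_sD_\sigma=(h,x_1,x_2,y_1,y_2,z)$ satisfies $h>0$ and $0\le x_j\le y_j$.
- **T4.** If $\sigma=q\in Q$, then $0<z\le h$, and $x_j=0$ for $j\in Z_q$. If $\sigma=o$, then $x_j=y_j=0$ for $j=1,2$.

Let $\chi_A$ be the conjunction of $\theta$, $Cert(\theta)$, and the statement that the state is at $q_0$ with $x_j=y_j=0$ for $j=1,2$.

### 5.2 From runs to structures

We prove part 2 of Theorem 5.2. Given a successful run, put $z_i=2^{-i-f_i}$. We build a tree in which each vertex has a rule and a vector in $\mathbb R^7$.

The tree has a main path whose $i$th vertex has the rule that the run uses at step $i$, and the vector $(2^{-i}\bar n_i,z_i,z_{i+1})$. At a final node the last coordinate is taken to be 0.

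Attach to this vertex a side path through the sites $\hat q_i,c,d_j,c,d_{j'},\dots,c,o$. Its vectors are $(2^{-i}\bar n,0,0)$. Here $n$ starts at $n_i$, drops by $e_j$ after each visit to $d_j$, and ends at $(0,0)$. Each vertex on the side path has the rule that leads to the next.

If $q_i$ is unmarked and not final, then $z_{i+1}=z_i$. It follows that the children of each vertex carry, in their first six coordinates, exactly the vectors that it sends, at the sites to which it sends them.

At a vertex with vector $\xi$, put one state for each nonzero coordinate $\xi_k$. Its label consists of the rule of the vertex and the $k$th unit vector with the sign of $\xi_k$. Give it weight $|\xi_k|$. The $i$th main vertex and its side path have total weight $O((i+1)^32^{-i})$, so the weights can be normalized to a prior. The structure is finite if the run is finite.

The rules are linear. So the weighted sum of $(D_\sigma)_\sigma$ over the states at a vertex consists of that vertex's vector at its own site, minus the vectors of its children at their sites (ignoring seventh coordinates). Over a subtree these sums converge absolutely and telescope, leaving only the vector of the top vertex.

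Thus T2 holds everywhere, and $R(s)$ is a positive multiple of the first six coordinates of the vector at the vertex of $s$. T3 and T4 follow, since $0\le n(j)\le n(j)^2$ and $0<z_i\le2^{-i}$. Hence $\theta$ is valid, and $\chi_A$ holds at the root. ∎

### 5.3 From structures to runs

We prove part 1. Fix a structure in $\mathcal N^{tt}$, and let $S_0$ be the set of states satisfying $\theta\wedge Cert(\theta)$. For an integer $k\ge1$, the instance of (TT) for the bet $k1_{\neg\theta}-1$ implies

$$w(w(\neg\theta)\ge1/k)\ \le\ k\,w(\neg\theta).\tag{3}$$

So $Cert(\theta)$ implies $Cert(Cert(\theta))$, and therefore $PR(s)(S_0)=1$ for all $s\in S_0$. From now on, all states are in $S_0$.

Suppose we assign a rational linear functional $g_\sigma$ on $\mathbb R^6$ to each site, with $g_\sigma=0$ where none is specified. Consider the bet $f=\sum_\sigma g_\sigma(D_\sigma)$. By T2, for a state $t$ at $\sigma$,

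$$g(t):=E_tf=g_\sigma(R(t)).\tag{4}$$

The instance of (TT) for $-f$ says that the integral of $f$ over $\{t:g(t)\le0\}$ is at most zero. Hence

$$g(s)\ \le\ \int_{\{t:\ g(t)>0\}}f\ dPR(s).\tag{5}$$

Call a site *balanced* if $f$ vanishes on all its labels. That is, for each of its rules, the functional at the site equals the sum of the functionals of the vectors sent. From (5) we get a maximum principle:

(MP) If every site is balanced or has $g\le0$ at all its states, then $g\le0$ at all states.

We regard functionals on $\mathbb R^5$ as functionals on $\mathbb R^6$ that ignore $z$. Call $v\in\mathbb R^5$ *good* if $T_nv$ satisfies $|x_j|\le y_j$ for all $n\in\mathbb Z^2$ and $j=1,2$.

**Lemma 5.3:** *For every state $t$, the first five coordinates of $R(t)$ form a good vector.*

**Proof:** Fix $j$ and a sign. For $k\in\mathbb Z$, put

$$\gamma_k(v)=\pm(x_j-kh)-(y_j-2kx_j+k^2h).$$

We must show that $\gamma_k(R(t))\le0$ for all $t$. For $k\le0$ this follows from T3. Suppose it holds for $k-1$. Note that $\gamma_k=\gamma_{k-1}\circ T_{-e_j}$ and $\gamma_k=\gamma_k\circ T_{-e_{3-j}}$. We apply (MP) three times.

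First assign $\gamma_k$ to $d_j$ and $\gamma_{k-1}$ to $c$. Then $d_j$ is balanced, and $g\le0$ elsewhere. So the claim holds for states at $d_j$.

Next assign $\gamma_k$ to $c,d_1,d_2,o$, and every $\hat q$. The sites $c$, $d_{3-j}$, and $\hat q$ are balanced. We have just shown that $g\le0$ at $d_j$. At $o$, T4 gives $g=(\mp k-k^2)h\le0$. So the claim holds at all these sites.

Finally, for a node $q$, assign $\gamma_k$ to $q$ and $\hat q$ only. Then $q$ is balanced, so the claim holds at $q$. ∎

Say that $s$ *represents* $(q,n)$ if $s$ is at $q$ and $R(s)=(h\bar n,z)$, where $n\in\mathbb Z^2$. By T3 and T4, $n$ is then in $\mathbb N^2$ and passes the zero tests of $q$, and the ratio $\rho(s)=z/h$ lies in $(0,1]$.

**Lemma 5.4:** *If $s$ represents $(q,n)$ and $q$ is not final, then some state $t$ represents $(q',n+\delta_q)$ for a successor $q'$ of $q$. If $q$ is unmarked, we can choose $t$ with $\rho(t)\ge\frac32\rho(s)$.*

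**Proof:** Let $n'=n+\delta_q$, and let $\ell(v)$ be the sum of the two $y$-coordinates of $T_{-n'}v$. If $v$ is good, then $\ell(v)\ge0$, with equality only if $v=h\overline{n'}$.

If $q$ is marked, put $\phi(v,z)=h$. Otherwise put $\phi(v,z)=z-\lambda h$, where $\lambda$ is rational and $\frac32\rho(s)\le\lambda<2\rho(s)$. For a positive integer $L$, assign

- $\phi-L\ell$ to each successor $q'$ of $q$;
- $-L\ell$ to the copy $\hat q'$ of each such successor;
- the functional $(v,z)\mapsto(\phi-L\ell)(\tfrac12T_{\delta_q}v,z)$ to $q$.

This assignment is well defined by (G). Writing $R(s)=(h\bar n,z)$, we have $g(s)=\phi(\frac12h\overline{n'},z)$. This number is positive and does not depend on $L$.

Consider the right side of (5). The site $q$ is balanced; when $q$ is marked, this uses the fact that $\phi$ ignores $z$. At the sites $\hat q'$ we have $g\le0$ by Lemma 5.3. So only states at successors $q'$ of $q$ contribute.

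At such a state, the two terms involving $L\ell$ cancel in $f$. By (G), the node to which its rule sends a vector, if there is one, has the zero functional. Hence $f$ equals $\phi$ applied to the vector in the label, and $|f|\le2$. Therefore

$$U_L=\{t\text{ at a successor of }q:\ \phi(R(t))>L\,\ell(R(t))\}$$

satisfies $PR(s)(U_L)\ge g(s)/2$.

By Lemma 5.3 the sets $U_L$ decrease as $L$ grows, so their intersection has positive probability. A state $t$ in the intersection has $\ell(R(t))=0$ and $\phi(R(t))>0$. The first condition says that $t$ represents $(q',n')$ for some successor $q'$. If $q$ is unmarked, the second says that $\rho(t)>\lambda$. ∎

A state satisfying $\chi_A$ is in $S_0$ and represents $(q_0,(0,0))$. Applying Lemma 5.4 repeatedly gives a run that ends at a final node or is infinite. The ratio $\rho$ stays in $(0,1]$ and grows by a factor of at least $3/2$ at each unmarked node. So an infinite run obtained in this way visits marked nodes infinitely often. This completes the proof of Theorem 5.2. ∎

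**Corollary 5.5:** *Let $\mathcal N\subseteq\mathcal N^{tt}$. If $\mathcal N$ contains all finite tree structures, then validity for $\mathcal N$ is not r.e. If it contains all tree structures, then validity is $\Pi^1_1$-hard. For the countable members of $\mathcal N^{tt}$, validity is $\Pi^1_1$-complete. All of this holds even for formulas of depth two.*

The proof of Lemma 5.1 works for every bounded function $f$, whatever the truth assignment. So Corollary 5.5 also applies when Total Trust is imposed on frames, as in [DLS+21]. In particular, the logic of the finite frames satisfying their value principle has no recursive axiomatization.

## 6 Extensions

Miller's principle is often stated with two probability functions, in the form $w_1(\varphi\mid w_2(\varphi)\in I)\in I$. Here $w_2$ may be objective chance, or the opinion of an expert [Gai86]. Theorem 4.1 carries over to this form, assumed for propositional $\varphi$. In $\psi_A$, use $w_2$ for the inner occurrences of $w$ and $w_1$ for the outer ones. Part 1 is unchanged. In part 2, delete $s_0$, let $w_1$ be given by $PR(s_0)$ at every state, and let $w_2$ be given by the cells. Thus the lower bounds hold even if the agent has one fixed prior and the expert is always certain of her own probabilities.

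Theorem 4.1 also does not depend on having linear combinations in the language. With a larger fixed set of primitive propositions, formulas $w(\varphi)\ge\alpha$ suffice. The only conditions in C1–C4 that involve more than one weight are equations $\sum_pc_pw(p)=\gamma$ with integer $c_p$. They occur positively, and they come from a finite list that is independent of $A$ and $\varepsilon$.

Choose integers $C$ and $N$ such that, for each equation in the list, $F=C+\sum_pc_p1_p$ takes values in $[0,2^N]$. Add $N$ primitive propositions that spell out a number $D$ in binary. For $0\le j<2^N$, let $\varphi_j$ be the propositional formula saying that $((D+j)\bmod2^N)<F$. Then $\sum_j1_{\varphi_j}=F$. So the conjunction of the formulas $w(\varphi_j)=(C+\gamma)/2^N$ implies the equation, and it is equivalent to the equation when $D$ is uniform and independent of the old propositions.

Replace each equation by this conjunction. Part 1 is unaffected. In part 2, make the new propositions independent fair coins in every original report, under both $x$ and $\nu$. Then apply Lemma 4.2 to the enlarged set of propositions, with $\eta=8^{-11}2^{-N}$ and the corresponding $\varepsilon$.

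## 7 Conclusions

The full form of Miller's principle gives a decidable logic because it leaves almost no room for higher-order uncertainty. Calibration and Total Trust both restore that uncertainty, and each then gives a logic that is $\Pi^1_1$-complete over countable structures. The difficulty appears already with second-order probabilities, and restricting to finite structures does not yield a recursive axiomatization. Tree structures show how far apart the qualitative and quantitative theories can be: certainty in them obeys S4, while their probability logic is not even arithmetical.

One natural case remains open. *Simple Trust* [Dor20] assumes (M) for all formulas, but only for intervals $[\alpha,1]$. Our proof in Section 5 uses bets with unboundedly large ratios between their coefficients, so it does not apply, and we do not know whether this logic is decidable.
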